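\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\ind}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{P^t}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Defer the Shift: A Simpler Proof of\\ the Robustness Guarantee for Data Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data balancing aims to keep a model from exploiting an unstable association between a label and an auxiliary factor. Schrouff et al.\ gave conditions under which the model learned from balanced data is risk-invariant and optimal under correlation shift. We prove their result without calculation: after two steps in the sampling of a data point are exchanged, the loss is determined before the shift acts. The model is minimax among all models, and best among risk-invariant models on every shifted distribution. The original proof also asserts that it is best among all models on every shifted distribution. We show that this assertion is false and, for the square loss, determine exactly when it holds. We also give a calculation-free proof that balancing need not remove the undesired path from a causal graph.
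\end{abstract}

\section{Introduction}

A model that predicts a label $Y$ from covariates $X$ may come to rely on an auxiliary factor $Z$, such as the background of an image, whose association with $Y$ changes after deployment. One remedy is to reweight the training distribution $\Pt$ so that $Y$ and $Z$ become independent.

\begin{definition}[Balanced distribution]\label{def:Q}
Joint balancing replaces $\Pt$ by
\[
Q(x,y,z)=\Pt(y)\,\Pt(z)\,\Pt(x\mid y,z).
\]
\end{definition}

The main guarantee of \citet[Proposition 4.2]{schrouff} concerns the model $f(X)=\E_Q[Y\mid X]$. It states that $f$ is risk-invariant and optimal if, under $Q$, some part of $X$ is both sufficient for $Y$ and independent of $Z$ given $Y$. Their proof, like those of the closely related invariance results \citep{makardamour,yi}, expands a probability or a risk over the values of $Z$ and checks that the weights which depend on the shift drop out. We show that this expansion can be avoided.

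Our contributions are the following: (1) we settle in which sense $f$ can be called optimal, since the strongest reading is false; (2) we prove the guarantee, under the original hypotheses, by exchanging two random draws; and (3) we give short proofs of two companion results of \citep{schrouff}, namely the criterion stated in terms of $\Pt$ and the failure of $Q$ to follow the pruned causal graph. Results taken from \citep{schrouff} keep their original numbers.

\section{Preliminaries}

As in \citep{schrouff}, the variables $X,Y,Z$ are discrete. We discard any value of $X$, $Y$ or $Z$ that has probability zero under $\Pt$. Definition~\ref{def:Q} requires $\Pt(y,z)>0$ for all remaining $y,z$. Thus $Q$ is a reweighting of $\Pt$ by positive weights, and $Q(x)>0$ for every $x$.

For a nonnegative loss $\ell$, a model $g$ in a class $\cF$ has risk $R_P(g)=\E_P[\ell(g(X),Y)]$ under $P$. We reserve the letter $f$ for $f(X)=\E_Q[Y\mid X]$, and keep the premise of \citep{schrouff} that $f$ is the risk-minimizer on balanced data:
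\begin{equation}\label{eq:min}
f\in\cF\qquad\text{and}\qquad R_Q(f)\le R_Q(g)\quad\text{for all }g\in\cF .
\end{equation}
The inequality is automatic for the square loss and, with binary labels, for cross-entropy.

\subsection{Criteria under correlation shift}

A correlation shift changes the law of $Z$ given $Y$ and nothing else. The family $\cP$ of target distributions therefore consists of all
\begin{equation}\label{eq:family}
P(x,y,z)=\Pt(y)\,P(z\mid y)\,\Pt(x\mid y,z),\qquad P(z\mid y)\text{ arbitrary}.
\end{equation}
It contains both $\Pt$ and $Q$.

\begin{definition}[Risk-invariance]
A model $g$ is risk-invariant if $R_P(g)$ takes the same value for all $P\in\cP$.
\end{definition}

\begin{definition}[Optimality]\label{def:opt}
A risk-invariant model is \emph{optimal w.r.t.\ $\cP$} if (a) for every $P\in\cP$ it minimizes $R_P$ among the risk-invariant models in $\cF$, and (b) it minimizes $\sup_{P\in\cP}R_P$ over all of $\cF$. A model is \emph{uniformly optimal} if it minimizes $R_P$ over all of $\cF$ for every $P\in\cP$.
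\end{definition}

Property (a) is the notion used by \citet{makar}, whose result \citep{schrouff} extends. Property (b) is the worst-case criterion recalled in \citep[Section 2.1]{schrouff}.

\subsection{Decomposition of the covariates}

We write $S$ for the part of $X$ that has no causal link with $Z$, denoted $X_Z^\perp$ in \citep{schrouff}, and $N$ for the remaining parts $(X_Y^\perp,X_{Y\wedge Z})$. We use only that $S$ is a function of $X$ and, in Corollary~\ref{cor:train}, that $X$ is a function of $(S,N)$. A subscript on $\ind$ names the distribution under which an independence holds.

\section{Can the balanced model be best under every shift?}\label{sec:uniform}

In \citep{schrouff}, optimality is formally defined only for a single distribution, and the proof of Proposition 4.2 ends by inferring uniform optimality from \eqref{eq:min} and the risk-invariance of $f$. This inference fails, because the risk of a competing model can decrease under a shift.

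\begin{example}\label{ex:uniform}
Take the square loss, and let $\cF$ contain all real functions of $X$. Under $\Pt$, let $Y$ be a fair bit, let $S$ and $Z_1$ be copies of $Y$ flipped independently with probability $1/4$, and let $Z_2$ be an independent fair bit. Set $Z=(Z_1,Z_2)$ and $X=(S,Z_2)$.

Under both $\Pt$ and $Q$, we have $S\ind Z\mid Y$ and $\E[Y\mid X]=\E[Y\mid S]=1/4+S/2$. So the hypotheses of Proposition~\ref{prop:main} below hold, and $f$ even minimizes $R_{\Pt}$. Now shift $Z_2$ to be a copy of $Y$ flipped independently with probability $1/10$. The risk of $f$ stays at $3/16$, while $g(X)=Z_2$ has risk $1/10$.
\end{example}

The next proposition shows how restrictive uniform optimality is (proof in Appendix~\ref{app:uniform}).

\begin{proposition}\label{prop:uniform}
Take the square loss, with $\E_{\Pt}[Y^2]<\infty$ and $\cF$ the class of all real functions of $X$. Then $f$ is uniformly optimal if and only if, for all $x,y$, the quantity $(y-f(x))\Pt(x\mid y,z)$ does not depend on $z$.
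\end{proposition}

For labels in $\{0,1\}$ and $0<f<1$, the condition says that $X\ind_{\Pt}Z\mid Y$, in which case no shift changes the law of $(X,Y)$ at all. We therefore read ``optimal'' as in Definition~\ref{def:opt}(a,b). Nothing in this section is used in the proofs of the results that follow.

\section{Invariance and optimality by deferring the shift}\label{sec:main}

In this section we state the guarantee and its consequences (proofs in Appendix~\ref{app:main}).

\begin{definition}[Sufficiency]
The statistic $S$ is sufficient for $Y$ in $Q$ if $\E_Q[Y\mid X]=\E_Q[Y\mid S]$.
\end{definition}

\begin{proposition}\label{prop:main}
Suppose that $S\ind_Q Z\mid Y$ and that $S$ is sufficient for $Y$ in $Q$. Then $f$ is risk-invariant and optimal w.r.t.\ $\cP$.
\end{proposition}

The proof changes the order in which a data point is drawn:
\[
Y,\ \boxed{Z},\ S,\ X
\qquad\text{becomes}\qquad
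\underbrace{Y,\ S}_{\text{fix the loss}},\ \boxed{Z},\ X .
\]
The box marks the only draw that the shift affects. The first hypothesis permits the exchange, and the second justifies the brace.

The hypotheses can also be checked on the training distribution, through a condition under which balancing makes the pairs $(S,Y)$ and $(N,Z)$ independent.

\begin{corollary}\label{cor:train}
The conclusion of Proposition~\ref{prop:main} holds whenever $S\ind_{\Pt}Z\mid Y$ and $N\ind_{\Pt}(S,Y)\mid Z$.
\end{corollary}

\section{Effect of balancing on the causal graph}\label{sec:graph}

The other principal result of \citep{schrouff} is negative: making $Y$ and $Z$ independent is different from deleting the path that joins them.

\begin{proposition}\label{prop:graph}
There is a causal Bayesian network $\langle\cG,\Pt\rangle$ with an undesired path between $Y$ and $Z$ such that $Q$ does not factorize according to the graph $\cG^0$ obtained by removing that path.
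\end{proposition}

The original argument derives formulas for conditionals of $Q$ and observes that they depend on $Z$ in general. Our proof (Appendix~\ref{app:graph}) never computes $Q$. It uses only that positive weights do not change which events are possible, so it rules out every positive reweighting at once.

\section{Related works}

\noindent\textbf{Proofs of risk-invariance.}
\citet{schrouff} compute the law of $S$ given $Y$ by summing over $Z$, deduce the law of $(S,Y)$, and then compare risks. \citet[Proposition 1]{makardamour} show, for binary $Y$ and $Z$ in an anti-causal model, that any $g$ with $g(X)\ind Z\mid Y$ is risk-invariant. They write the risk as a weighted sum of subgroup risks and show that the subgroup risks agree within each class. \citet[Theorem 1]{yi} obtain this implication for the family \eqref{eq:family} by calculating the joint law of the prediction and the label. Our proof replaces these calculations by one exchange of draws.

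Closest in spirit is Proposition 1 of \citet{makar}. There the family is defined from the outset by a factorization in which $S$ is generated from $Y$ alone and $X$ from $(S,Z)$ alone, which is a stronger assumption than that of Proposition~\ref{prop:main}. Our observation is that the weaker hypotheses already allow this order of generation, and that the rule for $X$ never has to be inspected. \citet[Appendix E]{sun} review the links among these invariance results.

\medskip
\noindent\textbf{Optimality and proof techniques.}
Minimax guarantees for invariant or balanced predictors, under other assumptions, appear in \citep{veitch,puli,wang}. The step from constant risk to minimaxity is the classical argument for Bayes rules with constant risk \citep[Chapter 5]{lehmann}, and the step to property (a) is that of \citep{makar}. Postponing a random choice until it is needed is known as the principle of deferred decisions \citep{motwani}. The joint independence in Remark~\ref{rem:fair} is the constraint that \citet{puli} impose on learned representations.

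\section{Discussion}

Under the conditions of \citep{schrouff}, the balanced model is robust because its loss can be generated before the auxiliary factor. Seen this way, the guarantee needs no sum over $Z$, no subgroup risks and no graphical criterion, and each of its two hypotheses is used once.

\medskip
\noindent\textbf{Limitations.}
The earlier proofs of invariance are already short, and ours rests on the same fact, that the shift preserves the joint law of the prediction and the label. The gain is that this fact no longer has to be calculated. We do not prove the uniform optimality asserted in the original proof, since Example~\ref{ex:uniform} refutes it. It does follow from Proposition~\ref{prop:main} when every model in $\cF$ is risk-invariant. Finally, all statements concern population risks, and we do not treat approximately fitted models.

\appendix

\section{Invariance and optimality}\label{app:main}

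\begin{proof}[Proof of Proposition~\ref{prop:main}]
Sample from $P\in\cP$ by drawing $Y,Z,S,X$ in turn, each given the earlier draws. By \eqref{eq:family}, only the rule for $Z$ depends on $P$, so the other three rules are those of $Q$. Since $S\ind_QZ\mid Y$, the rule for $S$ ignores $Z$, and we may draw $S$ before $Z$. By sufficiency, $Y$ and $S$ determine the loss $\ell(f(X),Y)$. The loss is thus fixed before $P$ is consulted, so $f$ is risk-invariant.

By \eqref{eq:min}, it follows that $R_P(f)=R_Q(f)\le R_Q(g)$ for all $P\in\cP$ and $g\in\cF$. The last term equals $R_P(g)$ if $g$ is risk-invariant, which gives (a), and is always at most $\sup_{P'\in\cP}R_{P'}(g)$, which gives (b).
\end{proof}

\begin{remark}[Fairness]\label{rem:fair}
When $P=Q$, the rule for $Z$ ignores $Y$ as well, so the exchange shows that $Z\ind_Q(S,Y)$. This uses only $S\ind_QZ\mid Y$, which is equivalent to $S\ind_{\Pt}Z\mid Y$ because $Q$ and $\Pt$ share the rule for $S$. Demographic parity ($S\ind_QZ$), predictive parity ($Y\ind_QZ\mid S$) and equalized odds ($S\ind_QZ\mid Y$) follow together. These are the three propositions of \citep[Appendix B.2]{schrouff}.
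\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
The hypotheses give $\Pt(s,n\mid y,z)=\Pt(s\mid y)\Pt(n\mid z)$. Multiplying by $\Pt(y)\Pt(z)$ yields
\[
Q(s,n,y,z)=\Pt(s,y)\,\Pt(n,z).
\]
Hence $S\ind_QZ\mid Y$ and $\E_Q[Y\mid S,N]=\E_Q[Y\mid S]$. Since $X$ is a function of $(S,N)$ and determines $S$, conditioning the last identity on $X$ gives sufficiency. Proposition~\ref{prop:main} now applies.
\end{proof}

\section{Balancing and the causal graph}\label{app:graph}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $\cG$ be $X\to Y\leftarrow U\to Z$, the graph of Example 2 in \citep[Appendix C]{schrouff}, with undesired path $Y\leftarrow U\to Z$. Deleting either edge of this path, or both, disconnects $Z$ from $\{X,Y\}$. So $\cG^0$ requires $Z\ind(X,Y)$.

Let $X$ be uniform on $\{0,1,2\}$, let $U$ be an independent fair bit, and set $Z=U$ and $Y=\mathbf 1\{X>U\}$. All four pairs $(y,z)$ occur, since $X=0$ forces $Y=0$ and $X=2$ forces $Y=1$. Thus $Q$ is defined. Under $\Pt$, the events $\{X=Y=1\}$ and $\{Z=1\}$ are disjoint and have positive probability. The same is true after any positive reweighting, so they are not independent under $Q$.
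\end{proof}

\begin{remark}
The failure does not depend on exact zeros. If $Y$ and $Z$ are flipped independently with probability $\epsilon\in(0,1)$, the law of $(X,Y,Z)$ becomes strictly positive. Since $Q$ is continuous in $\epsilon$ at $0$, the two events remain dependent for small $\epsilon$.
\end{remark}

\section{Uniform optimality}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Put $d(x,y,z)=(y-f(x))\Pt(x\mid y,z)$. The model $f$ minimizes $R_P$ exactly when $f(x)=\E_P[Y\mid X=x]$ wherever $P(x)>0$, that is, when
\begin{equation}\label{eq:normal}
\sum_{y,z}\Pt(y)\,P(z\mid y)\,d(x,y,z)=0\qquad\text{for every }x.
\end{equation}
The sum converges absolutely because $|d(x,y,z)|\le|y|+|f(x)|$.

If $d$ does not depend on $z$, the sum does not depend on $P$, and it vanishes for $P=Q$ by the definition of $f$. Conversely, suppose that \eqref{eq:normal} holds throughout $\cP$, and fix $y,z,z'$. Take two shifts that agree on all labels other than $y$ and that, given $Y=y$, put all their mass on $z$ and on $z'$ respectively. Subtracting the two instances of \eqref{eq:normal} and dividing by $\Pt(y)$ gives $d(x,y,z)=d(x,y,z')$.
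\end{proof}

\end{document}
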